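# A bundle method with subpolynomial complexity for tame Lipschitz functions in low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Drusvyatskiy, Lee, Padmanabhan and Ye [7] showed that, in fixed dimension, a $(\delta,\epsilon)$-stationary point of an $L$-Lipschitz function with initial gap $\Delta$ can be found with $\widetilde O(\kappa)$ oracle calls, where $\kappa=\Delta L/(\delta\epsilon^2)$. We show that no positive power of $\kappa$ is needed for tame problems. A single black-box algorithm has worst-case cost $\kappa^{o(1)}$ on every family of functions definable in an o-minimal structure. Its cost is $\mathrm{polylog}\,\kappa$ on semialgebraic and globally subanalytic families, and on families defined with the exponential function. These bounds count arithmetic operations as well as oracle calls, hold from every starting point, and require no growth or nondegeneracy condition. For general o-minimal structures, we prove that $\kappa^{o(1)}$ is best possible.

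## 1 Introduction

Goldstein's method [11] minimizes a Lipschitz function $f$ on $\mathbb R^d$ by means of the set

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|<\delta}\partial f(y),$$

where $\partial f$ is the Clarke subdifferential. A point is *$(\delta,\epsilon)$-stationary* if this set contains a vector of norm at most $\epsilon$. From any other point, a step of length $\delta$ lowers $f$ by $\delta\epsilon$. Hence about $\Delta/(\delta\epsilon)$ steps suffice, where $\Delta\ge f(x_0)-\inf f$.

Zhang et al. [21] and Davis et al. [7] implemented such a step with $\widetilde O(L^2/\epsilon^2)$ oracle calls. Kornowski [15] proved that the resulting rate is optimal for zero-respecting methods in high dimensions. For low dimensions, [7] used cutting planes to obtain a total of $\widetilde O(d\kappa)$ calls, where

$$\kappa=\frac{\Delta L}{\delta\epsilon^2},$$

and $\widetilde O(d\Delta/(\delta\epsilon))$ calls under weak convexity. These results make each step cheaper but leave the number of steps unchanged. In general some polynomial cost is unavoidable, even for smooth functions in the plane [12, 18].

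The low-dimensional problems that motivate [7] have more structure. Pseudospectral abscissas and distances to instability are semialgebraic, and the error of approximation by exponential sums is defined by a formula in $\exp$. Once the size of such a problem is fixed, its instances form a *tame family*, indexed by the problem data. Tameness is known to give polynomial rates for the subgradient method [6]. Much faster convergence is known near well-behaved minimizers [5, 8, 10], but the neighborhood and the constants depend on the instance, so those results do not bound the worst case over a family. This leads to the following question.

> *Does the worst-case cost of Goldstein stationarity have to be polynomial on tame families?*

We show that it does not (Theorem 3.2). One algorithm, which uses the oracle of [7] and is told nothing about the family, has cost $\kappa^{o(1)}$ on every tame family. The cost is $\mathrm{polylog}\,\kappa$ on the Lipschitz instances of all the examples above. The constants are independent of the data, the starting point and the conditioning. To our knowledge, the earlier worst-case bounds in this generality are all polynomial.

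Two further results complete the picture. For a single coercive tame function, the same rates hold for global minimization, with constants that now depend on the function (Corollary 3.4). Also, the bound $\kappa^{o(1)}$ cannot be replaced by any fixed subpolynomial function (Theorem 4.1). Our constants and logarithmic exponents grow with $d$, and we make no claim of practical efficiency.

The main idea is to replace the tangent planes of a bundle method by *osculating algebraic hypersurfaces*. These are equations $P(x,t)=0$ that have high-order contact with the graph of $f$ at one point. A Taylor polynomial is accurate only away from singularities, whereas an implicit equation need not have this defect. For example, the equation $t^2=\|x\|^2$ can be read off from any small patch of the graph of the norm. In general, the graph of a tame function is covered by a few smooth charts with bounded derivatives. The algorithm does not know these charts. However, order of contact is unchanged by reparametrization, so each osculating hypersurface follows a large piece of some chart. We minimize a model built from the hypersurfaces and attempt a Goldstein step at the result. If the step succeeds, it leads us to a piece of the graph that the model has missed. This can happen only a few times.

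Covering a tame set by algebraic hypersurfaces, chart by chart, is the method of Bombieri–Pila [4] and Pila–Wilkie [17] for counting rational points. We use the parametrization theorems developed in that subject [2, 3, 17], which descend from the Yomdin–Gromov lemma. Gebken and Ulbrich [10] use Taylor polynomials as higher-order cuts for local convergence. Proposing a solution of a model and learning from its failure also appears in [13], where the class of instances is known and computation is free.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the maximum norm and its operator norm. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The oracle returns $f(x)$, and also $\nabla f(x)$ where it exists. The *cost* of an algorithm counts oracle calls, uniform random samples, and exact real arithmetic operations, including comparisons and square roots.

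## 2 Osculating Bundle Descent

This section accelerates an arbitrary descent procedure. Let $Q=[-1,1]^d$ and $B_0=[-1,1]^{d+1}$. Fix a function $g:Q\to[-1,1]$ with $g(0)=0$ that is $1$-Lipschitz for $|\cdot|$, and write $\bar x=(x,g(x))$. In this section distances are measured in $|\cdot|$, and $C$ denotes constants depending only on $d$.

**Definition 1** (Descent oracle). Given $x\in Q$ with $g(x)\le0$, a *descent oracle with decrement $\eta$* either accepts $x$ or returns $y\in Q$ with $g(y)\le g(x)-\eta$.

Calling the oracle repeatedly reaches an accepted point within $1/\eta+1$ calls. Our bound depends instead on the following quantity.

**Definition 2** (Chart number). An *$r$-chart* of a set $X\subset B_0$ is a $C^r$ map $\phi:(0,1)^d\to X$ with $|\partial^\nu\phi|\le\nu!$ for all multi-indices $\nu$ of order at most $r$. Let $N(X;r,\sigma)$ be the least number of $r$-charts whose images come within $\sigma$ of every point of $X$.

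After decreasing $\eta$, we may assume that it is a power of $1/2$ and is smaller than a suitable constant depending only on $d$. The method has one parameter, an integer $n\ge d(d+1)$. Set

$$m=n^d,\qquad D=(d+1)m,\qquad r=n^{d+1},$$

$$\tau=\eta^{(d+3)D},\qquad h=\tau^2,\qquad \beta=h^{d+1},\qquad \sigma=\beta^{3r},\qquad \rho=\tau^{1/r}/32 .$$

Then $dD\le r$, $16Dh\le\tau$ and $h\le\eta^8$.

A *cut* is a polynomial $P$ in $d+1$ variables, of degree at most $m$ in each, with $\|P\|_1=1$. Every cut is $D$-Lipschitz on $B_0$. Let $V=\{0,\frac1{r-1},\dots,1\}^d$. A cut *osculates at* $x\in[-1,1-\sigma]^d$ if

$$P\big(x+\sigma v,\ g(x+\sigma v)\big)=0\qquad\text{for all }v\in V .$$

These are $r^d$ homogeneous linear equations in $(m+1)^{d+1}>r^d$ unknowns. An osculating cut can therefore be computed from $r^d$ values of $g$.

We begin with two standard estimates of Remez type.

**Lemma 2.1.** (a) A polynomial $S$ of degree less than $r$ on $\mathbb R^d$ satisfies $\|S\|_1\le11^{dr}\max_V|S|$.

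(b) Every cut satisfies $\operatorname{vol}\{p\in B_0:|P(p)|<\tau\}\le C\eta^{d+3}$.

*Proof.* For nodes $t_0<\dots<t_k$ in $[-1,1]$ with gaps at least $\theta/k$, the Lagrange polynomials $l_i$ satisfy

$$\sum_{i=0}^k\|l_i\|_1\le\sum_{i=0}^k\frac{2^k(k/\theta)^k}{i!\,(k-i)!}=\frac{(4k/\theta)^k}{k!}\le(11/\theta)^k. \tag{2.1}$$

Tensor products of (2.1), with $k=r-1$ and $\theta=1$, give (a).

For (b), let $P$ have $j$ variables, degree at most $m$ in each, and a coefficient of absolute value at least $c>0$. We claim that

$$\operatorname{vol}\{z\in[-1,1]^j:|P(z)|<c(\theta/11)^{jm}\}\le j2^{j-1}\theta .$$

For $j=1$, a set of larger measure would contain $m+1$ nodes with gaps at least $\theta/m$, contradicting (2.1). For $j>1$, write $P=\sum_iP_i(z')z_j^i$. Apply the inductive hypothesis to the $P_i$ that contains the given coefficient. For each $z'$ outside the exceptional set, apply the case $j=1$ to $P(z',\cdot)$. Fubini's theorem proves the claim.

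A cut has a coefficient of size at least $(m+1)^{-d-1}\ge2^{-D}$. Taking $\theta=22\eta^{d+3}$ gives (b). $\square$

For a chart $\phi$ of the graph of $g$, let $\psi$ denote its first $d$ coordinates. Call $u$ *regular* if $u\in[\beta,1-\beta]^d$ and the Jacobian $A=\psi'(u)$ is invertible with $|A^{-1}|\le1/\beta$. The next lemma is the central estimate. It says that a cut computed at the tiny scale $\sigma$ remains accurate at the much larger scale $\rho$ in the chart.

**Lemma 2.2.** Let $\phi$ be an $r$-chart of the graph of $g$, let $u_0$ be regular, and suppose $|\phi(u_0)-\bar x|\le\sigma$. If $P$ osculates at $x$, then

$$|P(\phi(u))|\le\tau/4\qquad\text{whenever }u\in(0,1)^d\text{ and }|u-u_0|\le\rho .$$

*Proof.* Put $G=P\circ\phi$. At every point, the Taylor coefficients of $G$ up to order $r$ are bounded in absolute value by those of $\prod_i(1-w_i)^{-D}$. The coefficients of order $r$ of this series sum to $\binom{dD+r-1}{r}\le4^r$. Thus the Taylor polynomial $T$ of degree $r-1$ of $G$ at $u_0$ satisfies

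$$|G(u_0+w)-T(w)|\le(4|w|)^r. \tag{2.2}$$

It remains to show that $T$ is small.

We first locate the interpolation points in the chart. Write $A=\psi'(u_0)$ and $x=\psi(u_0)+\sigma v_0$, where $|v_0|\le1$. For $|z|\le3$ we have $|\sigma A^{-1}z|\le3\sigma/\beta<\beta$. Taylor's theorem gives

$$\psi(u_0+\sigma A^{-1}z)=\psi(u_0)+\sigma\big(z+E(z)\big),\qquad |E(z)|\le\zeta:=9d^2\sigma/\beta^2\le1 .$$

For each $v\in V$, the map $z\mapsto v_0+v-E(z)$ sends $[-3,3]^d$ into itself. By Brouwer's theorem it has a fixed point $z_v$, which satisfies

$$|z_v-v_0-v|\le\zeta,\qquad \psi(u_0+\sigma A^{-1}z_v)=x+\sigma v .$$

Since $\phi$ maps into the graph and $P$ osculates at $x$, we have $G(u_0+\sigma A^{-1}z_v)=0$.

Now define $S(v)=T(\sigma A^{-1}(v_0+v))$. By (2.2), $|S(z_v-v_0)|\le(12\sigma/\beta)^r$. The polynomial $S$ is $4^r\|S\|_1$-Lipschitz on $[-2,2]^d$, so Lemma 2.1(a) yields

$$\|S\|_1\le11^{dr}\Big((12\sigma/\beta)^r+4^r\zeta\|S\|_1\Big). \tag{2.3}$$

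We have $11^{dr}4^r\zeta\le C^r\beta^{3r-2}\le1/2$, and therefore $\|S\|_1\le(C\sigma/\beta)^r$.

For $|w|\le1$ we have $T(w)=S(Aw/\sigma-v_0)$, and the argument of $S$ has norm at most $2d/\sigma$. Because $\deg S\le r-1$,

$$|T(w)|\le(C\sigma/\beta)^r(2d/\sigma)^{r-1}\le\sigma(2dC/\beta)^r\le\beta^r\le\tau/8 .$$

Finally $(4\rho)^r\le\tau/8$, and (2.2) completes the proof. $\square$

Errors of size $\sigma^r$ in the values of $g$ would at most double the first term in (2.3). The lemma therefore needs only $\mathrm{poly}(n)\log(1/\eta)$ digits of each value.

A small random perturbation will let us avoid the irregular points. The relevant estimate is a simple case of the quantitative Sard theorem [20].

**Lemma 2.3.** For each chart, the set of points within $\sigma$ of $\{\psi(u):u\text{ is not regular}\}$ has volume at most $C\beta$.

*Proof.* Divide $(0,1)^d$ into cubes of side $\beta$. The outer layer has at most $2d\beta^{1-d}$ cubes, and each contributes volume at most $C\beta^d$.

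Suppose another cube contains an irregular point $u$. Then $\psi'(u)$ has a singular value at most $\sqrt d\,\beta$. The image of the cube lies within $C\beta^2$ of $\psi(u)+\psi'(u)[-\beta,\beta]^d$, a set of diameter at most $C\beta$ and width at most $C\beta^2$. Since $\sigma\le\beta^2$, this cube contributes at most $C\beta^{d+1}$. There are at most $\beta^{-d}$ such cubes. $\square$

We now describe the model. Given a finite set $\mathcal P$ of cuts, let

$$U=\{p\in B_0:|P(p)|\ge\tau\ \text{ for all }P\in\mathcal P\}. \tag{2.4}$$

If the cuts accounted for the whole graph, each connected component of $U$ would lie entirely above or entirely below it. Our aim is to find a component that crosses the graph.

To *label* a point $p\in B_0$, round it to a rational point $\tilde p=(\tilde x,\tilde t)\in B_0$ with $|\tilde p-p|\le h$, and evaluate $g(\tilde x)$. Call $p$ *high* if $\tilde t>g(\tilde x)$, and *low* otherwise.

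> **Algorithm 1** $\mathrm{Cross}(U,a,b)$
>
> *Input:* a high point $a$ and a low point $b$ in one component of $U$.
>
> Set $B=B_0$. While $B$ has a side longer than $h$:
> 1. Halve the longest side, obtaining closed boxes $B^-,B^+$ with common face $H$.
> 2. Label one point in each component of $U\cap H$.
> 3. Among these points and $a,b$, find a high point and a low point that lie in one component of $U\cap B^-$ or of $U\cap B^+$. Replace $a,b$ by this pair, and $B$ by that half.
>
> Return the first $d$ coordinates $x'$ of $\tilde a$.

**Lemma 2.4.** Step 3 is always possible, and $\overline{x'}$ lies within $7h$ of $U$.

*Proof.* Suppose step 3 is impossible. Then within each component of $U\cap B^\pm$, all the points under consideration have the same label. Two intersecting components from opposite halves share a component of $U\cap H$, and hence share a labeled point. These finitely many compact components cover $U\cap B$. Since $a$ and $b$ lie in one component of $U\cap B$, a chain of intersecting components joins them. They must then have the same label, a contradiction.

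At termination, $|\tilde a-\tilde b|\le3h$. The function $(x,t)\mapsto t-g(x)$ is $2$-Lipschitz, positive at $\tilde a$, and nonpositive at $\tilde b$. Therefore $|\overline{x'}-\tilde a|\le6h$, and $|\overline{x'}-a|\le7h$. $\square$

> **Algorithm 2** Osculating Bundle Descent, $\mathrm{OBD}(n)$
>
> Set $\mathcal P=\emptyset$ and $y=0$. Repeat the following round:
> 1. Define $U$ by (2.4). In each component of $U$, choose and label a point whose last coordinate is smallest.
> 2. Let $\hat x$ minimize $g$ among $y$ and the points evaluated in step 1. Call the descent oracle at $\hat x$. If it accepts, return $\hat x$. Otherwise replace $y$ by its answer.
> 3. Choose and label a point $a\in U\cap W$, where
> $$W=\{(x,t):x\in Q,\ |x-y|\le\eta/4,\ \eta/2\le t-g(y)\le3\eta/4\}.$$
> Let $b$ be the point chosen in step 1 in the component of $a$. Set $x'=\mathrm{Cross}(U,a,b)$.
> 4. Draw $x$ uniformly from $\{x\in[-1,1-\sigma]^d:|x-x'|\le h\}$. Add to $\mathcal P$ a cut osculating at $x$.

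**Theorem 2.5.** Let $N=N(\operatorname{graph}g;r,\sigma)$ and

$$M=33^d\,N\,\eta^{-d(d+1)(d+3)/n}.$$

With probability at least $1/2$, Algorithm 2 returns an accepted point within $M+1$ rounds. Apart from the calls to the descent oracle, its first $k$ rounds cost at most $C(kn\log(1/\eta))^C$.

*Proof.* **The algorithm is well defined.** Each completed round lowers $g(y)$ by at least $\eta$, so at most $1/\eta$ rounds are completed. By Lemma 2.1(b), $\operatorname{vol}(B_0\setminus U)\le C\eta^{d+2}$. In step 3 we have $-1\le g(y)\le-\eta$, so $W\subset B_0$. Also $\operatorname{vol}W\ge(\eta/4)^{d+1}$. Hence $U\cap W\ne\emptyset$.

On $W$ we have $t-g(x)\ge\eta/4>2h$, so $a$ is high. Write $\tilde b=(\tilde x,\tilde t)$. Since $b$ is a lowest point of the component of $a$,

$$\tilde t\le g(y)+3\eta/4+h<g(\hat x)\le g(\tilde x).$$

Thus $b$ is low, as Algorithm 1 requires.

**The number of rounds.** If $N>1/\eta$, the bound is immediate. Otherwise fix $N$ charts as in Definition 2, and let $Z$ be the union of their exceptional sets from Lemma 2.3. Step 4 samples from a box of volume at least $(h/2)^d$. The probability that any sample lies in $Z$ is therefore at most

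$$\eta^{-1}\cdot CN\beta\cdot(2/h)^d\le C2^d\eta^{-2}h\le1/2 .$$

Suppose that no sample lies in $Z$. Then the sample $x_k$ of round $k$ satisfies $|\phi(u_k)-\bar x_k|\le\sigma$ for one of the charts $\phi$ and a regular point $u_k$. Let $P_k$ be the cut added in that round. By Lemma 2.4, $\bar x_k$ lies within $8h$ of the current set $U$, so

$$|P_j(\bar x_k)|\ge\tau-8Dh\ge\tau/2\qquad\text{for all }j<k. \tag{2.5}$$

If rounds $j<k$ had the same chart and $|u_j-u_k|\le\rho$, Lemma 2.2 would give

$$|P_j(\bar x_k)|\le\tau/4+D\sigma<\tau/2,$$

contradicting (2.5). Each chart therefore occurs at most $\lceil1/\rho\rceil^d$ times. Since $\lceil1/\rho\rceil\le33\,\eta^{-(d+1)(d+3)/n}$, at most $M$ rounds are completed.

**The cost.** In fixed dimension, each of the following takes a number of arithmetic operations polynomial in the number and degrees of the input polynomials [1, Chapters 10–16]:

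- describing the connected components of a semialgebraic set;
- eliminating a fixed number of quantified variables;
- finding an algebraic point in a nonempty semialgebraic set, and evaluating signs of polynomials at that point.

These operations implement all the choices and membership tests above. Rounding takes $O(d\log(1/h))$ sign tests, and Algorithm 1 has $O(d\log(1/h))$ iterations. Step 4 is linear algebra in dimension $(m+1)^{d+1}$. Finally, $\log(1/\sigma)\le Cn^{C}\log(1/\eta)$. $\square$

## 3 Faster Goldstein Descent for Tame Functions

We now apply Algorithm 2 to Goldstein stationarity. We first recall the setting; see [9].

**Definition 3** (Tame family). An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. A family $\mathcal F=\{f_p\}$ of functions on $\mathbb R^d$ is *tame* if the map $(p,x)\mapsto f_p(x)$ is definable in such a structure.

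Examples are the semialgebraic structure, the globally subanalytic structure $\mathbb R_{\rm an}$, and the structure $\mathbb R_{\exp}$ generated by the unrestricted exponential [19]. We use definable choice, the monotonicity theorem, and *uniform finiteness*: the sets in a definable family have a bounded number of connected components.

Since $L$ and $\Delta$ are only upper bounds, we assume $L\ge2\epsilon$ and $\Delta\ge\delta\epsilon$. Then $\kappa\ge L/\epsilon\ge2$. The following lemma supplies the descent oracle. Its proof is in Section 3.2.

**Lemma 3.1.** There is a randomized procedure that, given an $L$-Lipschitz $f$ in a tame family $\mathcal F$ and a point $x$, almost surely does one of the following:

- it finds gradients at points within distance less than $\delta$ of $x$ whose convex hull contains a vector of norm at most $\epsilon$;
- it finds $y$ with $\|y-x\|\le\delta$ and $f(y)\le f(x)-\delta\epsilon/16$.

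Its cost is $O_d((\ell+\log(L/\epsilon))^3)$, where $\ell$ depends only on $\mathcal F$. The procedure does not need to know $\mathcal F$ or $\ell$.

The following is our main result.

**Theorem 3.2.** For each $d$ there is a randomized algorithm with the following property. It receives $x_0,L,\Delta,\delta,\epsilon$ and oracle access to an $L$-Lipschitz function $f$ with $f(x_0)-\inf f\le\Delta$. If $f$ belongs to a tame family $\mathcal F$, the algorithm almost surely returns a $(\delta,\epsilon)$-stationary point $x$ with $f(x)\le f(x_0)$, together with gradients certifying stationarity. Its expected cost is at most

- **(a)** $C_{\mathcal F,\alpha}\,\kappa^\alpha$, for every $\alpha>0$;
- **(b)** $C_{\mathcal F}(\log\kappa)^{C_{\mathcal F}}$, if $\mathcal F$ is definable in $\mathbb R_{\rm an}$ or in $\mathbb R_{\exp}$;
- **(c)** $C_d(K\log\kappa)^{C_d}$, if the graph of $f$ is described by polynomial equations and inequalities whose degrees sum to at most $K$.

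Each constant depends only on its subscripts.

### 3.1 Counting the charts

We rely on the following parametrization theorems. Rescaling the ambient cube changes their constants by a factor depending only on $d$.

**Theorem 3.3.** Let $\{X_p\}$ be a definable family of subsets of $B_0$ of dimension at most $d$. The following bounds hold for all $p$, all $r\ge1$ and all $0<\sigma<1/2$.

1. ([17, Corollary 5.2]) In any o-minimal structure, $N(X_p;r,\sigma)$ is bounded in terms of $r$ and the family alone.
2. ([2]) In $\mathbb R_{\rm an}$, we have $N(X_p;r,\sigma)\le Cr^d$, where $C$ depends only on the family. For semialgebraic sets described by polynomials whose degrees sum to $K$, one may take $C$ polynomial in $K$ for fixed $d$.
3. (The parametrization lemma of [3]) For restricted sub-Pfaffian sets, $N(X_p;r,\sigma)$ is bounded by a polynomial in $r$ and $\log(1/\sigma)$ that depends only on their format and degree.

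The third bound extends to $\mathbb R_{\exp}$ by the exhaustion argument used in [3]. By Wilkie's theorem [19], $X_p$ is the projection of a set defined by exponential polynomials. Restricting all variables to $[-R,R]$ gives a restricted sub-Pfaffian subset of $X_p$, whose format and degree are independent of $p$ and $R$. These subsets increase to the bounded set $X_p$, so one of them is $\sigma/2$-dense in it. Apply the third bound to that subset with $\sigma/2$.

*Proof of Theorem 3.2.* Define

$$F(x)=f(x)+\frac{\epsilon}{32}|x-x_0|,\qquad R=\frac{32\Delta}{\epsilon},\qquad g(z)=\frac{F(x_0+Rz)-f(x_0)}{2dLR}\quad(z\in Q).$$

Then $g(0)=0$, and $g$ is $1$-Lipschitz for $|\cdot|$.

Suppose $F(x)\le f(x_0)$ and the procedure of Lemma 3.1 returns $y$. Then $F(y)\le F(x)-\delta\epsilon/32<f(x_0)$, which forces $|y-x_0|\le R$. The procedure is therefore a descent oracle for $g$ with decrement

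$$\frac{\delta\epsilon}{64dLR}=\frac1{2048\,d\kappa}.$$

Every accepted point has a certificate and satisfies $f(x)\le F(x)\le f(x_0)$. We may thus use Theorem 2.5 with $1/\eta=\Theta_d(\kappa)$. With probability at least $1/2$, $\mathrm{OBD}(n)$ succeeds at cost at most

$$T_n=C_d\big(n\,(\ell+1)\,N\,\kappa^{1/n}\log(2\kappa)\big)^{C_d}. \tag{3.1}$$

To remove the choice of $n$, proceed in phases $j=1,2,\dots$. In phase $j$, run a fresh copy of $\mathrm{OBD}(n)$ for each $d(d+1)\le n\le j$, and abort each copy when its cost reaches $j$. Stop at the first certificate. For any admissible $n$, every phase $j\ge T_n$ succeeds with probability at least $1/2$. The expected total cost is thus $O(T_n^3)$.

As $f\in\mathcal F$ and the inputs vary, the graphs of the functions $g$ form one definable family. Theorem 3.3 therefore bounds $N$ uniformly.

For (a), choose a constant $n>6C_d/\alpha$. Then $r$ is constant, and so $N$ is bounded.

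For (b) and (c), choose $n=d(d+1)+\lceil\log\kappa\rceil$. Then $\kappa^{1/n}$ is bounded, while $r$ and $\log(1/\sigma)$ are polynomial in $\log\kappa$. Hence so is $N$. In case (c), the graph of $g$ has a description of total degree $O_d(K)$, so $N$ is also polynomial in $K$. The same is true of $\ell$, as shown in Section 3.2. $\square$

### 3.2 Implementation of the oracle: proof of Lemma 3.1

We use the cutting-plane scheme of [7, Section 3] with a different search along segments. Bisection was used for this purpose in [7] under weak convexity, and a related line search appears in [14].

Suppose we are given $v$ with $\|v\|\le1$. We show how to obtain either descent or a nearby gradient $u$ with $\langle u,v\rangle<\epsilon/2$.

Draw $x'$ uniformly from a cube around $x$ on which $\|x'-x\|\le\delta\epsilon/(32L)$. Put $x_t=x'-\frac\delta2tv$ for $t\in[0,1]$, so that $\|x_t-x\|<\delta$. By the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $x_t$ for almost every $t$.

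If $f(x_1)\le f(x')-\delta\epsilon/8$, return $y=x_1$, which has the required decrease. Otherwise consider

$$\varphi(t)=\frac2\delta f(x_t)+\frac\epsilon2t .$$

This function is $2L$-Lipschitz, and $\varphi(1)-\varphi(0)>\epsilon/4$. Its derivative is nonpositive almost everywhere outside

$$E=\{t\in[0,1]:\nabla f(x_t)\text{ exists and }\langle\nabla f(x_t),v\rangle<\epsilon/2\}.$$

By uniform finiteness, $E$ has at most $\ell$ components, where $\ell\ge1$ depends only on $\mathcal F$. In the setting of Theorem 3.2(c), quantifier elimination in a fixed number of variables makes $\ell$ polynomial in $K$.

Start with the interval $[0,1]$. At step $j=2,3,\dots$, divide the current interval into $j$ equal parts, and query the gradient at a uniformly random point of each. Stop if one of these points lies in $E$. Otherwise move to the part on which the increment of $\varphi$ is largest.

If step $j$ does not stop, no part is contained in $E$. Each component of $E$ then meets the interiors of at most two parts, so at most $2\ell$ parts have a positive increment. The average slope of $\varphi$ on the current interval is therefore multiplied by at least $\max\{1,j/(2\ell)\}$. This slope starts above $\epsilon/4$ and never exceeds $2L$. The search thus stops by step $4\ell+\log_2(8L/\epsilon)+1$, and returns a gradient $u$ with $\langle u,v\rangle<\epsilon/2$.

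Now run the ellipsoid method, starting from the unit ball. If the current center $v$ lies outside the unit ball, separate it from that ball. Otherwise run the search above. If it gives descent or $u=0$, we are done. If not, keep the halfspace $\{w:\langle u,w-v\rangle\ge0\}$. After $O_d(\log(L/\epsilon))$ iterations, the ellipsoid has smaller volume than a ball of radius $\epsilon/(4L)$.

At that time the collected gradients form a certificate. If they did not, some unit vector $w$ would satisfy $\langle u,w\rangle>\epsilon$ for all of them. Every $w'$ within $\epsilon/(4L)$ of $\frac34w$ would then lie in the unit ball and satisfy $\langle u,w'\rangle>\epsilon/2$. No such $w'$ would ever have been removed, contradicting the volume bound. $\square$

### 3.3 From stationarity to function values

Global minimization has no subpolynomial bound that is uniform over tame families. The functions $\min\{0,\|x-a\|-2\epsilon\}$, with $a\in Q$, already require $\Omega_d(\epsilon^{-d})$ queries. For a fixed function, however, our rates carry over. The proof adapts the curve argument used in quantitative Sard theorems [20].

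**Corollary 3.4.** Let $f$ be Lipschitz, definable in an o-minimal structure, and have bounded sublevel sets. There are $c,C>0$ such that, for all $s>0$, every $(s,s)$-stationary point $x$ with $f(x)\le\min f+c$ satisfies $f(x)\le\min f+Cs$.

Consequently, as $s\to0$, one can reach global error $O(s)$ at expected cost $s^{-o(1)}$. The cost is $\mathrm{polylog}(1/s)$ if $f$ is definable in $\mathbb R_{\rm an}$ or $\mathbb R_{\exp}$.

*Proof.* Assume $\min f=0$. Let $Y_s$ be the set of values in $(0,1)$ attained at $(s,s)$-stationary points. For $t\in Y_s$, choose such a point $x(t)$ with $f(x(t))=t$. By Carathéodory's theorem, choose also $d+1$ points $x(t)+a_i(t)$ of differentiability, with $\|a_i\|<s$, whose gradients have a convex combination of norm at most $2s$. All choices can be made definably in $(s,t)$.

Put $b_i=f(x+a_i)-t$, so that $|b_i|\le Ls$. For all but finitely many $t\in Y_s$,

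$$1+b_i'=\langle\nabla f(x+a_i),\,x'+a_i'\rangle .$$

Taking the convex combination gives

$$1\le2s\|x'\|+\sum_i\big(L\|a_i'\|+|b_i'|\big).$$

Each coordinate of $x,a_i,b_i$ has a number of monotone pieces bounded independently of $s$, and $x$ is bounded. Integrating over $Y_s$ shows that $Y_s$ has length at most $C's$.

The definable function $\mu(t)=\inf\{s:t\in Y_s\}$ is monotone on some interval $(0,2c)$. If $t\in Y_s$ and $t\le c$, then $Y_{2s}$ contains either $(0,t)$ or $(c,2c)$. In both cases $t\le2C's$.

For the last assertion, apply Theorem 3.2 with $\delta=\epsilon=s$. Start from the best of the first $\lceil\log(1/s)\rceil$ terms of a fixed dense sequence that begins at $x_0$. For small $s$, this point has value at most $c$. $\square$

## 4 Optimality of the Subpolynomial Rate

We finally show that part (b) of Theorem 3.2 does not extend to all o-minimal structures, and that the exponent $o(1)$ in part (a) cannot be quantified. Algorithms may be randomized and may use unlimited computation. We assume only that their rules are Borel measurable.

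**Theorem 4.1.** Let $\omega(k)=k^{o(1)}$, and let $\mathcal A$ be any first-order algorithm. There is a tame family $\{f_w\}$ on $\mathbb R^2$ with the following property. For infinitely many integers $k$, with

$$w=1/k,\quad x_0=0,\quad L=2,\quad \Delta=1,\quad \delta=w/100,\quad \epsilon=w/5,$$

the probability that $\mathcal A$ finds a $(\delta,\epsilon)$-stationary point of $f_w$ within $\omega(k)$ queries is less than $1/2$. Here $\kappa=5000k^3$.

The construction hides a narrow valley, as in [18]. To make the valley tame we use the following result.

**Theorem 4.2** (Le Gal [16]). For a residual set of $\phi\in C^\infty(\mathbb R)$, the restriction $\phi|_{[0,1]}$ is definable in an o-minimal structure.

Let $\mathcal O=\{\phi\in C^\infty[0,1]:|\phi'|,|\phi''|<1/8\}$. For $\phi\in\mathcal O$, extend $\phi-\phi(0)$ to a $C^1$ function $\Phi$ on $\mathbb R$ whose derivative is affine on $[-1,0]$ and on $[1,2]$, and zero outside $[-1,2]$. Then $|\Phi|\le1$, $|\Phi'|\le1/8$, and $\Phi'$ is $\frac18$-Lipschitz. For $0<w\le1/8$ and $p=(s,t)$, define

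$$b(p)=w(\|p\|+2),\qquad c(p)=|t-\Phi(s)|+w|s-1|,\qquad f_{\phi,w}=\min\{b,c\}.$$

This function is nonnegative and $2$-Lipschitz, and $f_{\phi,w}(0)\le1$.

**Lemma 4.3.** Write $e=|t-\Phi(s)|$. If $e>5w$, then $f_{\phi,w}=b$ near $p$. If $p$ is $(\delta,\epsilon)$-stationary, then

$$|s-1|\le\delta\qquad\text{and}\qquad e\le w/2 . \tag{4.1}$$

*Proof.* We have $b(p)-w|s-1|\le w(|t|+3)\le w(e+4)$. This is less than $e$ when $e>5w$, which proves the first claim.

Suppose (4.1) fails. We find $v$ with $\|v\|\le2$ such that $\langle\nabla f_{\phi,w},v\rangle\ge w/2$ almost everywhere in the $\delta$-ball around $p$. Every Goldstein subgradient then has norm at least $w/4>\epsilon$.

If $e\le w/2$ and $|s-1|>\delta$, then $c<b$ throughout the ball. Take $v=\operatorname{sign}(s-1)\,(1,\Phi'(s))$. The inner products are at least $w-\delta/8$.

If $t-\Phi(s)>w/2$, then $\|p\|\ge w/3$ and $t\ge-\|p\|/8$. Take $v=p/\|p\|+(0,1)$. On the ball, $\nabla b/w$ is within $0.06$ of $p/\|p\|$, so $\langle\nabla b,v\rangle\ge w(7/8-0.12)$. Also $\nabla c=(\theta,1)$ with $|\theta|\le1/4$, so $\langle\nabla c,v\rangle\ge5/8$. The case $t-\Phi(s)<-w/2$ is symmetric. $\square$

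*Proof of Theorem 4.1.* For $K\ge8$, let $\mathcal S_K$ consist of those $\phi\in\mathcal O$ such that, for every $k\ge K$, the algorithm run on $f_{\phi,1/k}$ outputs a point satisfying (4.1) within $\omega(k)$ queries with probability at least $1/2$. This set is Borel.

It suffices to show that each $\mathcal S_K$ is meager. Indeed, restriction from the Baire space $C^\infty(\mathbb R)$ to $C^\infty[0,1]$ is continuous and open, so preimages of meager sets are meager. Theorem 4.2 then provides a definable $\phi\in\mathcal O\setminus\bigcup_K\mathcal S_K$, and the family $\{f_{\phi,w}\}$ proves the theorem.

Suppose $\mathcal S_K$ is not meager. Then it is comeager in a nonempty open set. By intersecting finitely many translates, we obtain $r\in\mathbb N$ and $c_0>0$ with the following property: for every finite set $\mathcal X\subset C^\infty[0,1]$ of functions with $C^r$ norm below $c_0$, some $\phi$ satisfies $\phi+\mathcal X\subset\mathcal S_K$.

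Fix a smooth $\lambda:\mathbb R\to[0,1]$, supported in $[-2/3,2/3]$, with $\sum_{i\in\mathbb Z}\lambda(s-i)=1$. For large $n$, put $k=n^{r+3}$ and $w=1/k$, and define

$$\chi_\xi(s)=30w\sum_{i=1}^n\xi_i\,\lambda(ns-i),\qquad \xi\in\{1,\dots,n^2\}^n .$$

These functions have $C^r$ norm $O(1/n)$. Take $n$ so large that this norm is below $c_0$, that $k\ge K$, and that $\omega(k)\le n-2$. Choose $\phi$ with $\phi+\chi_\xi\in\mathcal S_K$ for all $\xi$. Draw $\xi$ uniformly, and let $\Phi_\xi$ be the extension associated with $\phi+\chi_\xi$. Since $\chi_\xi$ vanishes near $0$ and is constant near $1$, its contribution to $\Phi_\xi$ is $0$ for $s\le0$ and $30w\xi_n$ for $s\ge1$.

Stop the algorithm after $\omega(k)$ queries, and count its output as one more query. There are then at most $n-1$ queries $(s_j,t_j)$. Call query $j$ *lucky* if

$$s_j\ge j/n\qquad\text{and}\qquad|t_j-\Phi_\xi(s_j)|\le5w .$$

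An output satisfying (4.1) is lucky.

Consider a simulated run in which every query with $s_j\ge j/n$ is answered using $b$, and every other query is answered truthfully. By Lemma 4.3, the simulated and true runs make the same queries up to and including the first lucky one. In the simulation, the answer to query $j$ involves only $\xi_1,\dots,\xi_j$. Hence query $j$ is independent of $\xi_j,\dots,\xi_n$.

If $s_j\ge j/n$, then some $\xi_i$ with $i\ge j$ has coefficient at least $15w$ in $\Phi_\xi(s_j)$. Given the other coordinates, at most one of its $n^2$ values makes query $j$ lucky. The probability of any lucky query is therefore at most $1/n$. This contradicts $\phi+\chi_\xi\in\mathcal S_K$ for all $\xi$. $\square$

With $\phi=0$ and $r=2$, the last argument shows that general Lipschitz functions in the plane require $\Omega(\kappa^{1/15})$ queries. The tameness assumption in Theorem 3.2 therefore cannot be dropped.
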